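# A Gradient Method with an Optimal Diagonal Stepsize Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one stepsize for each coordinate, the gradient method reads

$$x_{k+1}=x_k-D_kg_k,$$

where $D_k$ is diagonal. For a symmetric positive definite (SPD) matrix $A$, a diagonal matrix $D$ is optimal if it minimizes the spectral radius of $I-DA$. Dai and Yang showed that $\|g_k\|_2/\|Ag_k\|_2$ tends to the optimal scalar stepsize. We prove that their quotient, formed coordinate by coordinate from running averages and multiplied by one explicit scalar, tends to an optimal $D$ with probability one. This holds for every SPD linear system, and for every strongly convex function with a bounded, locally Lipschitz Hessian, $A$ being the Hessian at the minimizer. The method uses one gradient per iteration and $O(n)$ storage. It includes a slowly vanishing regularization, and a vanishing fraction of its steps are random steps or line searches. The same scalar gives a momentum coefficient that tends to the optimal one. We also give a deterministic, parameter-free variation on $n\times n$ matrices, which finds the optimal $D$ for almost every $A$. All convergence results are asymptotic.

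**Key words:** gradient method, optimal stepsize, diagonal preconditioning, Chebyshev iteration, power method.

**Mathematics Subject Classification:** 65F10, 65F35, 90C25.

## 1. Introduction

Consider the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable, $c_1I\preceq\nabla^2f(x)\preceq c_2I$ for some $c_1,c_2>0$, and $\nabla^2f$ is Lipschitz continuous near the minimizer $x_*$. Write $g_k=\nabla f(x_k)$ and $A=\nabla^2f(x_*)$. The basic case is $f(x)=\frac12x^TAx-b^Tx$, that is, the SPD system $Ax=b$.

In that case the best constant scalar stepsize is $2/(\lambda_1+\lambda_n)$, which involves the extreme eigenvalues of $A$. Dai and Yang [4] discovered that the gradient method can find this value by itself. Their stepsize

$$\alpha_k=\frac{\|g_k\|_2}{\|Ag_k\|_2}\tag{1.2}$$

tends to it whenever $g_1$ has nonzero components in both extreme eigenspaces. They also suggested combining (1.2) with the Chebyshev iteration. A recent scheme aiming at the same scalar is given in [18].

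A scalar stepsize cannot correct a bad scaling of the variables. Suppose therefore that each coordinate has its own stepsize. We call a diagonal matrix *optimal* if it attains

$$\rho_*=\min_{D\ \rm diagonal}\|I-DA\|_A=\frac{\kappa_*-1}{\kappa_*+1}.\tag{1.3}$$

Here $\|\cdot\|_A$ is induced by $\sqrt{x^TAx}$, so $\|I-DA\|_A$ is the spectral radius of $I-DA$. The number $\kappa_*$ is the least condition number of $D^{1/2}AD^{1/2}$ over positive diagonal $D$.

Problem (1.3) goes back to Forsythe and Straus [6]. It is a semidefinite program, and the Jacobi scaling can give a condition number of order $\kappa_*^2$ [12]. Algorithms that solve it in advance are developed in [9, 12, 17]. Among adaptive gradient methods, multidimensional backtracking [13] comes within a factor $O(\sqrt n)$ of the best diagonal rate, and online scaling [8] matches that rate asymptotically. These guarantees concern the rate and do not identify a limit of the stepsizes. We know of no explicit stepsize formula that has been shown to tend to an optimal $D$.

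The analysis in [4] does not extend directly. Like that of Akaike [1] and its descendants for symmetric matrices [3, 5, 16], it uses iteration matrices that commute with $A$. The matrices $I-D_kA$ commute neither with $A$ nor with each other.

We propose the following formula. Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\eta_k=k^{-2/3}$, and form the averages

$$p_{k+1}^{(i)}=(1-\eta_k)p_k^{(i)}+\eta_k\frac{(s_k^{(i)})^2}{s_k^Ty_k},\qquad q_{k+1}^{(i)}=(1-\eta_k)q_k^{(i)}+\eta_k\frac{(y_k^{(i)})^2}{s_k^Ty_k}.\tag{1.4}$$

No initial values are needed, as $\eta_1=1$. If $s_k=0$, then $(s_k,y_k)$ denotes the most recent nonzero pair. For $k\ge2$ put

$$h_k^{(i)}=\sqrt{\frac{p_k^{(i)}+\varepsilon_k}{q_k^{(i)}+\varepsilon_k}},\qquad t_k=\frac{2}{\sum_i\big(p_k^{(i)}/h_k^{(i)}+q_k^{(i)}h_k^{(i)}\big)},\qquad D_k=t_kH_k,\tag{1.5}$$

where $H_k={\rm diag}(h_k^{(i)})$. The numbers $\varepsilon_k>0$ form any sequence with

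$$\varepsilon_k\downarrow0,\qquad k(1-\varepsilon_{k+1}/\varepsilon_k)\to0,\tag{1.6}$$

for example $\varepsilon_k=1/\ln(k+2)$. Thus $h_k^{(i)}$ is an averaged form of (1.2) for the $i$-th coordinate. The regular step is

$$x_{k+1}=x_k-(1+\beta_k)D_kg_k+\beta_k(x_k-x_{k-1}),\tag{1.7}$$

with either $\beta_k\equiv0$ (the *plain form*) or $\beta_k=(1-t_k)/(1+t_k)$ (the *momentum form*).

The iterations are grouped into cycles $k_j\le k<k_{j+1}$, where $k_1=1$ and $k_{j+1}=k_j+\lceil\sqrt j\,\rceil+2$. Every step of a cycle is regular except the first and the last.

* The first step is $x_{k+1}=x_k+\nu_k\xi_j$, where $\nu_k=\max\{\|g_k\|_2,k^{-k}\}$ and the $\xi_j$ are independent and uniformly distributed in the unit ball. It supplies the eigencomponents that [4] assumes to be present.
* The last step starts from whichever of $x_{k_j}$ and $x_{k_{j+1}-1}$ has the smaller function value. Calling this point $z$, we set $x_{k_{j+1}}=z-\alpha\nabla f(z)$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ that decreases $f$ by at least $\frac\alpha2\|\nabla f(z)\|_2^2$.

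Only $O(k^{2/3})$ of the first $k$ steps are of these two kinds.

Quotients of running averages are familiar from stochastic optimization [10, 19], and the criterion $s^TH^{-1}s+y^THy$ behind (1.5) is used by Li [14]. The new points here are the factor $t_k$ and the identification of the limit. Section 2 proves that $D_k$ tends to an optimal matrix with probability one. Section 3 treats a deterministic variation for almost every $A$, by a noncommutative analogue of the monotonicity lemmas in [1, 4]. Section 4 contains some discussions.

## 2. Theoretical Analysis

Put $t_*=2\sqrt{\kappa_*}/(1+\kappa_*)$, so that $t_*^2+\rho_*^2=1$. Our main result is the following.

**Theorem 2.1** *Let $f$ satisfy the assumptions of (1.1), and let $\{\varepsilon_k\}$ satisfy (1.6). There is an optimal matrix $D^{OPT}$, depending only on $A$, such that for any $x_1$ and either form of the method, with probability one,*

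$$\lim_{k\to\infty}D_k=D^{OPT},\qquad\lim_{k\to\infty}t_k=t_*,\qquad\|I-D_kA\|_A^2\le\rho_*^2+O(\varepsilon_k).\tag{2.1}$$

*Moreover, with probability one,*

$$\limsup_{k\to\infty}\|x_k-x_*\|_2^{1/k}\le\begin{cases}\dfrac{\kappa_*-1}{\kappa_*+1}&\text{in the plain form,}\\[3mm]\dfrac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}&\text{in the momentum form.}\end{cases}\tag{2.2}$$

We prepare the proof with several lemmas. Unmarked norms are 2-norms, and $H={\rm diag}(h^{(i)})$ always has positive diagonal entries. Define

$$Q(H,s,y)=\frac{s^TH^{-1}s+y^THy}{s^Ty},\qquad R(H)=\sum_i\Big(h^{(i)}+\frac1{h^{(i)}}\Big),$$

and let $K(H)$ be the largest value of $\mu+1/\mu$ over the eigenvalues $\mu$ of $HA$.

**Lemma 2.2** *(i) $Q(H,s,As)$ is a weighted mean of $\mu+1/\mu$ over the eigenvalues of $HA$ whose eigenvectors occur in the expansion of $s$.*

*(ii) $K$ is convex and its minimum is $2/t_*$. A matrix $H$ minimizes $K$ iff $t_*H$ is optimal.*

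*(iii) Let $H^*$ minimize $R$ among the minimizers of $K$, and let $H^\varepsilon$ minimize $K+\varepsilon R$. Then $R(H^\varepsilon)\le R(H^*)$, $K(H^\varepsilon)\le2/t_*+\varepsilon R(H^*)$, and $H^\varepsilon\to H^*$ as $\varepsilon\to0$.*

**Proof** The eigenvectors of $HA$ can be chosen $A$-orthonormal. If $HAu=\mu u$, then $H^{-1}u+AHAu=(\mu+1/\mu)Au$, which gives (i).

Hence $K(H)=\max_sQ(H,s,As)$ is convex. Taking for $s$ the coordinate vectors shows that $K(H)\to\infty$ when some $h^{(i)}$ tends to $0$ or $\infty$, so the minimum is attained. If $\mu_1,\mu_n$ are the extreme eigenvalues of $HA$ and $\kappa=\mu_n/\mu_1$, then $K(H)\ge\sqrt\kappa+1/\sqrt\kappa$, with equality iff $\mu_1\mu_n=1$. So $H$ is a minimizer iff $\mu_1=\kappa_*^{-1/2}$ and $\mu_n=\kappa_*^{1/2}$. This says that $t_*HA$ has the extreme eigenvalues $1\mp\rho_*$, and (ii) follows.

Since $R$ is strictly convex, $H^*$ and $H^\varepsilon$ are unique. Comparing their values of $K+\varepsilon R$ gives the two inequalities in (iii). These force every cluster point of $H^\varepsilon$ to be $H^*$. □

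We set $D^{OPT}=t_*H^*$. The role of the scalar factor in (1.5) comes from the identity

$$(1-t\mu)^2-(1-t^2)=t^2\mu\Big(\mu+\frac1\mu-\frac2t\Big).\tag{2.3}$$

By it, the eigenvectors that $I-tHA$ reduces by a factor worse than $\sqrt{1-t^2}$ are exactly those with $Q>2/t$.

The next lemma is a quantitative form of the classical cone argument for a perturbed power method.

**Lemma 2.3** *Let $M$ be a $d\times d$ matrix with no eigenvalue of modulus in $(r_1,r_2)$, where $r_1\ge0$. Let $P\ne0$ be its spectral projector for the eigenvalues of modulus at least $r_2$. Suppose that $L\ge2$, $\|M\|\le L$ and $r_2-r_1\ge1/L$, and put $r=(r_1+r_2)/2$. There is a constant $c$, depending only on $d$, with the following property. If $0<\theta\le L^{-c}$,*

$$w_{l+1}=(M+E_l)w_l,\qquad\|E_l\|\le\theta,\qquad\|Pw_0\|\ge\theta^{1/4}\|w_0\|>0,$$

*then*

$$\|Pw_l\|\ge L^{-c}r^l\|Pw_0\|,\qquad\|w_l-Pw_l\|\le L^c\big(\theta^{-1/2}e^{-l/(6L^2)}+\theta^{1/2}\big)\|Pw_l\|.$$

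**Proof** Put $\gamma=(r_2-r_1)/6$. On the circles $|z|=r\pm2\gamma$,

$$\|(z-M)^{-1}\|\le\frac{\|z-M\|^{d-1}}{|\det(z-M)|}\le(2L)^{d-1}\gamma^{-d}.$$

Cauchy's formula therefore bounds $\|M^l(I-P)\|$ by $L^{O(1)}(r-2\gamma)^l$ and $\|M^{-l}P\|$ by $L^{O(1)}(r+2\gamma)^{-l}$, the inverse being taken on the range of $P$. Define

$$|w|_-=\sum_{l\ge0}(r-\gamma)^{-l}\|M^l(I-P)w\|,\qquad|w|_+=\sum_{l\ge0}(r+\gamma)^l\|M^{-l}Pw\|.$$

For some $C=L^{O(1)}$ we have $\|(I-P)w\|\le|w|_-\le C\|w\|$ and $\|Pw\|\le|w|_+\le C\min\{\|w\|,\|Pw\|\}$. Also $|Mw|_-\le(r-\gamma)|w|_-$ and $|Mw|_+\ge(r+\gamma)|w|_+$.

Take $c$ so large that $C\le\theta^{-1/4}$ and $2C\theta^{1/2}\le\gamma$. The ratio $\chi_l=|w_l|_-/|w_l|_+$ satisfies $\chi_0\le\theta^{-1/2}$. Whenever $\chi_l\le\theta^{-1/2}$, we have $|E_lw_l|_\pm\le2C\theta^{1/2}|w_l|_+$, and hence

$$|w_{l+1}|_+\ge r|w_l|_+,\qquad\chi_{l+1}\le(1-\gamma/r)\chi_l+2C\theta^{1/2}/r\le\theta^{-1/2}.$$

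By induction these relations hold for all $l$. Thus $\chi_l\le(1-\gamma/r)^l\theta^{-1/2}+2C\theta^{1/2}/\gamma$. Since $\gamma/r\ge1/(6L^2)$, both assertions follow after enlarging $c$. □

From now on, $k^{o(1)}$ and $k^{-o(1)}$ stand for deterministic positive sequences whose logarithms are $o(\ln k)$. They may depend on $f$, $x_1$ and $\{\varepsilon_k\}$. By (1.6), $\varepsilon_k$ is such a sequence. Note that $k_j$ has order $j^{3/2}$, so a cycle has length of order $k^{1/3}$. Put $e_k=x_k-x_*$ and

$$\ell_k(H)=\sum_i\big(p_k^{(i)}/h^{(i)}+q_k^{(i)}h^{(i)}\big).$$

Then $H_k$ minimizes $\ell_k+\varepsilon_kR$, $\ \ell_k(H_k)=2/t_k$, and

$$\ell_{k+1}(H)=(1-\eta_k)\ell_k(H)+\eta_kQ(H,s_k,y_k).\tag{2.4}$$

**Lemma 2.4** *(i) We have $t_k\le1$, and $\|H_k\|$, $\|H_k^{-1}\|$, $1/t_k$ are at most $k^{o(1)}$. The quantities $H_k,t_k,\beta_k$ change by at most $k^{-2/3+o(1)}$ in one step.*

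*(ii) $g_k=(A+O(1/k))e_k$ and $y_k=(A+O(1/k))s_k$.*

*(iii) $\ell_k(H)\le K(H)+O(1/k)$, uniformly for $H$ in a compact set.*

**Proof** The bounds on $\nabla^2f$ give $p_k^{(i)}\le1/c_1$ and $q_k^{(i)}\le c_2$. Since $Q\ge2$, we have $\ell_k\ge2$. Now (i) follows from (1.4)–(1.6).

The line search reduces $f-f(x_*)$ by a fixed factor, so $\|e_{k_j}\|$ and $\nu_{k_j}$ are $O(e^{-cj})$ for some $c>0$. A regular step multiplies $\max\{\|e_k\|,\|e_{k-1}\|\}$ by at most $k^{o(1)}$, and cycle $j$ has $O(\sqrt j)$ steps. Hence $\|e_k\|=O(e^{-cj/2})=O(1/k)$ throughout the cycle. The Lipschitz continuity of $\nabla^2f$ gives (ii).

By (ii) and Lemma 2.2, $Q(H,s_k,y_k)\le K(H)+O(1/k)$. Since $k\eta_k\to\infty$, (iii) follows from (2.4) by induction. □

Let $v(\varepsilon)=\min(K+\varepsilon R)$. Progress will be measured by

$$\Delta_k=v(\varepsilon_k)-\ell_k(H_k)-\varepsilon_kR(H_k).$$

Using $H_k$ as a competitor in $v(\varepsilon_k)$ gives

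$$\Delta_k\le K(H_k)-2/t_k.\tag{2.5}$$

Since $H_k$ minimizes $\ell_k+\varepsilon_kR$ and $v(\varepsilon_{k+1})\le v(\varepsilon_k)$, we also have

$$\Delta_{k+1}\le\Delta_k-(\ell_{k+1}-\ell_k)(H_{k+1})+(\varepsilon_k-\varepsilon_{k+1})R(H_{k+1}).$$

By (2.4), (1.6) and Lemma 2.4(i), this yields

$$\Delta_{k+1}\le\Delta_k-\eta_k\big[Q(H_k,s_k,y_k)-2/t_k\big]+k^{-1+o(1)}.\tag{2.6}$$

In particular, one step increases $\Delta_k$ by at most $k^{-2/3+o(1)}$.

Thus (1.4) acts as a Frank–Wolfe step [7] for the dual of the problem $\min(K+\varepsilon_kR)$. Such a step needs an extreme eigenvector, as in Hazan's method [11]. The following lemma shows that the gradient steps themselves provide one.

**Lemma 2.5** *Let $j$ be large and $k=k_j$. There is an event, determined by $\xi_1,\dots,\xi_j$, whose conditional probability given $\xi_1,\dots,\xi_{j-1}$ is at most $k^{-1/20}$, and outside which*

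$$\Delta_k>\varepsilon_k^3\quad\Longrightarrow\quad\Delta_{k_{j+1}}\le\Delta_k-k^{-1/3-o(1)}.$$

We call cycle $j$ *unlucky* if this event occurs.

**Proof** Assume $\Delta_k>\varepsilon_k^3$; otherwise take the empty event. Write $H,t,\beta$ for the values at index $k$, which do not depend on $\xi_j$. Put

$$\rho=\sqrt{1-t^2},\qquad T=I-tHA,\qquad M=\begin{pmatrix}(1+\beta)T&-\beta I\\ I&0\end{pmatrix}.$$

By Lemma 2.4, the vectors $w_l=(e_{k+l+1},e_{k+l})$, $0\le l\le\lceil\sqrt j\,\rceil$, satisfy $w_{l+1}=(M+E_l)w_l$ with $\|E_l\|\le k^{-1/3+o(1)}\le\theta:=k^{-1/4}$.

First we find a spectral gap. Each eigenvalue $\tau=1-t\mu$ of $T$ gives two eigenvalues $z,z'$ of $M$, the roots of

$$z^2-(1+\beta)\tau z+\beta=0,\qquad|z'|\le\sqrt\beta\le|z|.\tag{2.7}$$

The modulus $|z|$ is a nondecreasing function $\zeta(|\tau|)$. In both forms of the method $2\sqrt\beta/(1+\beta)\le\rho$. Hence for $|\tau|>\rho$ the roots are real and distinct, and $\zeta$ has slope at least $1/2$.

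By (2.5), (2.3) and Lemma 2.4(i), some $\tau$ satisfies $|\tau|\ge\rho+\delta$ with $\delta=k^{-o(1)}$. The interval $(\rho+\delta/2,\rho+\delta)$ contains a subinterval $(\sigma_1,\sigma_2)$ of length $\delta/(2n)$ that contains no $|\tau|$. So $M$ satisfies the hypotheses of Lemma 2.3 with $r_i=\zeta(\sigma_i)$ and $L=k^{o(1)}$. The range of $P$ is spanned by the vectors $(zu,u)$ with $Tu=\tau u$ and $|\tau|\ge\sigma_2$.

Next we check the condition on $w_0$. Let $a$ be a unit left eigenvector of $T$ for one of these $\tau$. Then $\pi=(a,-z'a)$ is a left eigenvector of $M$ for $z$. So $\pi^TP=\pi^T$, $\|\pi\|\le\sqrt2$, and

$$\pi^Tw_0=\nu_k\,a^T\xi_j+(1-z')\,a^Te_k.$$

We have $\|w_0\|=O(\nu_k)$, and $a^T\xi_j$ has a bounded density. Therefore the event $\|Pw_0\|<\theta^{1/4}\|w_0\|$ has conditional probability $O(k^{-1/16})$. We take it as the unlucky event.

Outside this event, Lemma 2.3 gives

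$$\|w_l-Pw_l\|\le k^{-1/8+o(1)}\|Pw_l\|\qquad\text{for }l\ge k^{1/6}.$$

The step $s_{k+l}$ is the difference of the two halves of $w_l$. Let $\hat s$ be the corresponding difference for $Pw_l$. From (2.7), $(1-z)(1-z')=(1+\beta)t\mu$, so $|1-z|\ge t\mu/2\ge k^{-o(1)}$. Since the eigenvectors $u$ are $A$-orthogonal, $\|\hat s\|\ge k^{-o(1)}\|Pw_l\|$. Hence

$$\|s_{k+l}-\hat s\|\le k^{-1/8+o(1)}\|\hat s\|.$$

Only eigenvectors with $|\tau|\ge\rho+\delta/2$ occur in $\hat s$. By Lemma 2.2(i) and (2.3), $Q(H,\hat s,A\hat s)\ge2/t+k^{-o(1)}$. Together with Lemma 2.4, this shows that

$$Q(H_{k+l},s_{k+l},y_{k+l})-2/t_{k+l}\ge k^{-o(1)}\qquad\text{for }k^{1/6}\le l\le\lceil\sqrt j\,\rceil.$$

By (2.6), each of these steps lowers $\Delta$ by at least $k^{-2/3-o(1)}$, and their number has order $k^{1/3}$. The remaining $O(k^{1/6})$ steps raise it by at most $k^{-1/2+o(1)}$ in total. □

**Lemma 2.6** *With probability one, $\Delta_k\le3\varepsilon_k^3$ for all large $k$.*

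**Proof** Group the cycles into consecutive blocks. A block with first index $k$ consists of $B=\lceil k^{1/40}\rceil$ cycles, and $k'$ denotes the first index of the next block. The probability that the block has at least 80 unlucky cycles is at most $(Bk^{-1/20})^{80}=O(k^{-2})$. By the Borel–Cantelli lemma, almost surely all late blocks have fewer than 80.

Consider such a block. Between any two of its indices, $\Delta$ increases by at most $Bk^{-1/3+o(1)}\le k^{-1/4}$. If some cycle $j$ of the block has $\Delta_{k_j}\le\varepsilon_{k_j}^3$, then

$$\Delta_{k'}\le\varepsilon_k^3+k^{-1/4}\le2\varepsilon_{k'}^3.$$

Otherwise Lemma 2.5 gives

$$\Delta_{k'}\le\Delta_k-(B-80)k^{-1/3-o(1)}+80k^{-1/3+o(1)}\le\Delta_k-Bk^{-2/5}.$$

By (1.6), $\varepsilon_k^3-\varepsilon_{k'}^3=O(Bk^{-2/3})$. So in both cases

$$\Delta_{k'}-2\varepsilon_{k'}^3\le\max\{\Delta_k-2\varepsilon_k^3-\tfrac12Bk^{-2/5},\ 0\}.$$

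The sum of $Bk^{-2/5}$ over the blocks is at least $\sum_jk_j^{-2/5}=\infty$. Hence $\Delta_k\le2\varepsilon_k^3$ at the start of every late block. The increase of at most $k^{-1/4}$ inside a block gives the assertion. □

We can now prove the theorem.

**Proof of Theorem 2.1.** Let $H=H^{\varepsilon_k}$, which stays in a compact set. By (1.5) and Lemma 2.4(iii),

$$\sum_i(q_k^{(i)}+\varepsilon_k)\frac{(h_k^{(i)}-h^{(i)})^2}{h^{(i)}}=(\ell_k+\varepsilon_kR)(H)-(\ell_k+\varepsilon_kR)(H_k)\le\Delta_k+O(1/k).$$

With Lemma 2.6, this gives $\|H_k-H^{\varepsilon_k}\|=O(\varepsilon_k)$ and $|\Delta_k|=O(\varepsilon_k^3)$. By Lemma 2.2(iii), $H_k\to H^*$. Since $K$ is locally Lipschitz, $K(H_k)=2/t_*+O(\varepsilon_k)$. Moreover,

$$2/t_k=v(\varepsilon_k)-\Delta_k-\varepsilon_kR(H_k)=2/t_*+O(\varepsilon_k).$$

These relations and (2.3) prove (2.1).

The matrices $M$ in the proof of Lemma 2.5 now have a limit. By (2.7), its spectral radius $\zeta_*$ is the right side of (2.2). Fix $\zeta\in(\zeta_*,1)$ and an induced norm in which the limit has norm below $\zeta$. The line search ensures $f(x_{k_{j+1}})\le f(x_{k_{j+1}-1})$. Hence in all late cycles

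$$\|e_k\|\le C\zeta^{k-k_j}\nu_{k_j},\qquad k_j\le k\le k_{j+1},$$

with $C$ independent of $j$. By induction $\nu_{k_j}\le C_1^j\zeta^{k_j}$ for some $C_1$. As $j=o(k_j)$ and $\zeta$ is arbitrary, (2.2) follows. □

**Remark** One may also give a common stepsize to each group of coordinates, by summing the squares in (1.4) over the group. The proof is unchanged. With a single group, the plain form has the limit $2/(\lambda_1+\lambda_n)$ of [4]. The momentum form then has Polyak's parameters [15] as its limit, and these are also the limiting parameters of the Chebyshev iteration.

## 3. A deterministic variation

The method above uses vanishing gains, a regularization and random steps, whereas (1.2) has no parameters at all. We now show that all three can be dropped for almost every $A$, if one iterates on a matrix of second moments.

Let $A$ be SPD and not diagonal. For a positive semidefinite $\Sigma$, put $p^{(i)}=\Sigma_{ii}$ and $q^{(i)}=(A\Sigma A)_{ii}$. If all $q^{(i)}$ are positive, define

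$$t(\Sigma)=\frac{{\rm tr}(A\Sigma)}{\sum_i\sqrt{p^{(i)}q^{(i)}}},\qquad D(\Sigma)=t(\Sigma)\,{\rm diag}\Big(\sqrt{p^{(i)}/q^{(i)}}\Big).\tag{3.1}$$

For a quadratic $f$, this is (1.5) with $\varepsilon_k=0$. Write $t_k=t(\Sigma_k)$ and $D_k=D(\Sigma_k)$, and consider

$$\Sigma_{k+1}=\frac1{\omega_k}\Big[(I-D_kA)\Sigma_k(I-D_kA)^T+(1-t_k^2)\Sigma_k\Big],\tag{3.2}$$

where $\omega_k$ makes the trace equal to one. The first term is the second moment of the error after a gradient step. The second term keeps a share of the old moment.

**Theorem 3.1** *Let $A$ be SPD and not diagonal, and let $\Sigma_1$ be any SPD matrix. Then (3.2) is well defined and $1>t_1\ge t_2\ge\dots\ge t_*$. If $A$ lies outside a set of Lebesgue measure zero, which does not depend on $\Sigma_1$, then the optimal matrix $D^{OPT}$ is unique and*

$$\lim_{k\to\infty}D_k=D^{OPT},\qquad\lim_{k\to\infty}t_k=t_*,\qquad\lim_{k\to\infty}\Sigma_k=UU^T+VV^T,$$

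*where $U$ and $V$ are nonzero matrices with $D^{OPT}AU=(1-\rho_*)U$ and $D^{OPT}AV=(1+\rho_*)V$.*

Below, $Z_i$ is the $i$-th row of a matrix $Z$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. By Lemma 2.2, for every $H$,

$$2\sum_i\sqrt{p^{(i)}q^{(i)}}\le\sum_i\big(p^{(i)}/h^{(i)}+q^{(i)}h^{(i)}\big)\le K(H)\,{\rm tr}(A\Sigma).\tag{3.3}$$

So $t(\Sigma)\ge t_*$. With $Z=\Sigma^{1/2}$, the Cauchy–Schwarz inequality gives $t(\Sigma)\le1$. If $\Sigma$ is SPD, equality would make each row of $AZ$ a multiple of the corresponding row of $Z$, and $A$ would be diagonal. Thus $t_k<1$ and all $\Sigma_k$ are SPD.

The key step is an exact formula for the decrease of $t_k$. It involves the sum and the difference of consecutive normalized iterates, the combinations that give the extreme eigenvectors in [4].

**Lemma 3.2** *Let $\Sigma$ be SPD, $t=t(\Sigma)$, $D=D(\Sigma)$ and $\rho=\sqrt{1-t^2}$. Put*

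$$Z=\Sigma^{1/2},\qquad Z'=\rho^{-1}(I-DA)Z,\qquad U=Z+Z',\qquad V=Z-Z'.$$

*Then $\Sigma_+=UU^T+VV^T$ is a multiple of the successor of $\Sigma$ in (3.2), and*

$$(1-\rho)\|U_i\|^2=(1+\rho)\|V_i\|^2\quad\text{for all }i.\tag{3.4}$$

*With $t_+=t(\Sigma_+)$ and $D_+=D(\Sigma_+)$, we have*

$$\Big(\frac{t^2}{t_+^2}-1\Big){\rm tr}(A\Sigma_+)=\big\|D_+^{-1/2}[D_+AU-(1-\rho)U]\big\|_F^2+\big\|D_+^{-1/2}[D_+AV-(1+\rho)V]\big\|_F^2.\tag{3.5}$$

**Proof** The first claim holds because $\Sigma_+=2(ZZ^T+Z'Z'^T)$. Let $X=Z-\rho Z'=DAZ$ and $X'=Z'-\rho Z$. By (3.1), $\|X_i\|=t\|Z_i\|$. This is equivalent to

$$2\langle Z_i,Z_i'\rangle=\rho\big(\|Z_i\|^2+\|Z_i'\|^2\big),$$

which gives (3.4). The last relation is symmetric in $Z$ and $Z'$, so also $\|X_i'\|=t\|Z_i'\|$.

Again by (3.1), $\langle DAZ,AZ\rangle={\rm tr}(A\Sigma)$, that is, $\langle Z',AZ\rangle=0$. Since $A$ is symmetric, we get both $\langle X,AZ\rangle=\langle Z,AZ\rangle$ and $\langle X',AZ'\rangle=\langle Z',AZ'\rangle$.

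We have $X+X'=(1-\rho)U$ and $X-X'=(1+\rho)V$. By the parallelogram law and the relations above, the right side of (3.5) equals

$$\begin{aligned}&2\|D_+^{-1/2}(D_+AZ-X)\|_F^2+2\|D_+^{-1/2}(D_+AZ'-X')\|_F^2\\&\qquad={\rm tr}(D_+A\Sigma_+A)+t^2\,{\rm tr}(D_+^{-1}\Sigma_+)-2\,{\rm tr}(A\Sigma_+).\end{aligned}$$

By (3.1), the first two traces are ${\rm tr}(A\Sigma_+)$ and ${\rm tr}(A\Sigma_+)/t_+^2$. This proves (3.5). □

Call nonzero matrices $U,V$ with $n$ columns a *balanced pair* for $A$ if, for some $\rho\in(0,1)$, they satisfy (3.4) and each row with $U_i\ne0$ satisfies

$$(AU)_i=(1-\rho)\gamma_iU_i,\qquad(AV)_i=(1+\rho)\gamma_iV_i\quad\text{for some }\gamma_i\ge0.\tag{3.6}$$

This is a form of the optimality condition in [6], except that the eigenvalues need not be extreme. Let $\mathcal C(A)$ be the set of matrices $UU^T+VV^T$ of trace one that arise from balanced pairs. Call $A$ *regular* if $\mathcal C(A)$ is finite and $A\Sigma A$ has a positive diagonal for every $\Sigma\in\mathcal C(A)$.

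**Lemma 3.3** *Almost every SPD matrix is regular.*

**Proof** We use three standard facts [2, Chapters 2 and 9]. A semialgebraic set is a finite union of smooth semialgebraic manifolds. The dimension of a polynomial image of such a manifold is the maximal rank of the differential. A semialgebraic set of dimension at most $d$, projected to $R^d$, has finite fibres over almost every point.

First consider pairs with no zero row, for an SPD matrix $B$ of order $m$. Put $\kappa=(1+\rho)/(1-\rho)>1$. After rescaling $U$, $V$ and the $\gamma_i$, the conditions become

$$BU=\Gamma U,\qquad BV=\kappa\Gamma V,\qquad\|U_i\|=\|V_i\|>0,\qquad\langle U,BU\rangle=1,\tag{3.7}$$

with $\Gamma$ diagonal. They define a semialgebraic set of points $(B,\kappa,U,V)$, and they imply

$$\langle V,BV\rangle=\kappa\langle U,BU\rangle,\qquad U^TBV=0.$$

Differentiate the first relation on a smooth piece of this set. The terms in $dU$ and $dV$ add up to $\kappa\sum_i\Gamma_{ii}\,d(\|V_i\|^2-\|U_i\|^2)=0$. What remains is

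$$d\kappa=\langle N,dB\rangle,\qquad N=VV^T-\kappa UU^T.$$

Taking the exterior derivative gives $\sum_{i,l}dN_{il}\wedge dB_{il}=0$. So the differential of the map $(B,N)$ has an isotropic image for the standard symplectic form, and its rank is at most $m(m+1)/2$. Appending $\kappa$ does not raise the rank. Hence almost every $B$ admits only finitely many $(\kappa,N)$. Call such a $B$ good.

Because $U^TBV=0$, the positive and negative parts of $B^{1/2}NB^{1/2}$ determine $VV^T$ and $UU^T$. Thus a good $B$ admits only finitely many triples $(\kappa,UU^T,VV^T)$.

Now take any balanced pair for $A$, and let $J$ be the set of its nonzero rows. After rescaling, $(U_J,V_J)$ solves (3.7) for $B=A_{JJ}$, and necessarily $|J|\ge2$. For almost every $A$ all principal submatrices are good, so $\mathcal C(A)$ is finite.

It remains to exclude $(AU)_i=(AV)_i=0$. If $i\notin J$, this gives $A_{iJ}U_JU_J^T=0$. For a fixed good $A_{JJ}$, the row $A_{iJ}$ must then lie in a finite union of proper subspaces.

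If $i\in J$, put $F=J\setminus\{i\}$. Then $U_i=-A_{ii}^{-1}A_{iF}U_F$, and likewise for $V$. So $(U_F,V_F)$ solves (3.7) for the Schur complement $B=A_{FF}-A_{Fi}A_{iF}/A_{ii}$. The equality $\|U_i\|=\|V_i\|$ reads

$$A_{iF}\big(U_FU_F^T-V_FV_F^T\big)A_{Fi}=0.$$

The middle matrix is nonzero, since $U_F^TBV_F=0$. Replacing the coordinates $A_{FF}$ by $B$ preserves Lebesgue measure. For a fixed good $B$, the row $A_{iF}$ must lie in a finite union of proper quadrics.

In both cases the exceptional matrices form a semialgebraic set, which has measure zero by Fubini's theorem. □

**Proof of Theorem 3.1.** By (3.5), $t_k$ is nonincreasing. So $\rho_k=\sqrt{1-t_k^2}$ increases to some $\rho\in(0,\rho_*]$. Assume that $A$ is regular.

Apply Lemma 3.2 to $\Sigma_k$, $k\ge2$. Since $\|Z_i'\|\le2\|Z_i\|/\rho_1$, the matrices $U,V$ stay bounded, while ${\rm tr}\,\Sigma_+\ge2$. Hence the right side of (3.5) tends to zero. Pass to a subsequence along which $U$ and $V$ converge. If the $i$-th row of the limit is nonzero, the $i$-th diagonal entry of $D_+^{-1}$ has a finite limit $\gamma_i\ge0$, and (3.5) gives (3.6). So every cluster point of $\{\Sigma_k\}$ belongs to $\mathcal C(A)$.

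Let $\Sigma\in\mathcal C(A)$ come from a balanced pair with parameter $\rho'$. Substituting (3.4) and (3.6) into (3.1) gives $t(\Sigma)=\sqrt{1-\rho'^2}$. It also shows that the $i$-th entry of $D(\Sigma)$ is $1/\gamma_i$ on the nonzero rows and $0$ on the others. Therefore

$$(I-D(\Sigma)A)U=\rho'U,\qquad(I-D(\Sigma)A)V=-\rho'V.\tag{3.8}$$

So $\Sigma$ is a fixed point of (3.2), and by regularity the map (3.2) is continuous there. It follows that $\Sigma_{k+1}-\Sigma_k\to0$. As the cluster points are finite in number, $\Sigma_k$ converges to some $\Sigma_\infty$. Consequently $D_k\to D_\infty=D(\Sigma_\infty)$ and $\omega_k\to2\rho^2$.

We claim that $\|I-D_\infty A\|_A\le\rho$. Write (3.2) as $\Sigma_{k+1}=\mathcal L_k\Sigma_k$, where $\mathcal L_k$ is the linear map on symmetric matrices obtained by holding $D_k,t_k,\omega_k$ fixed. These maps preserve positive semidefiniteness and converge to a map $\mathcal L_\infty$.

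Suppose that $(I-D_\infty A)u=\tau u$ with $u\ne0$ and $|\tau|>\rho$. Then $uu^T$ is an eigenvector of $\mathcal L_\infty$ with eigenvalue $\Lambda=(\tau^2+\rho^2)/(2\rho^2)>1$. Apply Lemma 2.3 to $M=\mathcal L_\infty$ and $w_0=uu^T$, with a gap $(r_1,r_2)\subset(1,\Lambda)$. For large $k_0$, it shows that $\mathcal L_k\cdots\mathcal L_{k_0}(uu^T)$ is unbounded. But $uu^T\preceq C\Sigma_{k_0}$ for some $C$, so this matrix lies between $0$ and $C\Sigma_{k+1}$. The contradiction proves the claim.

Since $\rho\le\rho_*$, the matrix $D_\infty$ is optimal and $\rho=\rho_*$. The statement on $\lim\Sigma_k$ is (3.8). Finally, let $t_*H$ be any optimal matrix. Then both inequalities in (3.3) are equalities for $\Sigma_\infty$. This forces $h^{(i)}=\sqrt{p^{(i)}/q^{(i)}}$, so $t_*H=D_\infty$. Lemma 3.3 completes the proof. □

As a small illustration, take $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $\Sigma_1=I$. Here $D^{OPT}={\rm diag}(1/2,\,1)$ and $t_*=1/\sqrt2$. Table 3.1 lists the first iterates.

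Table 3.1. The iteration (3.2) on a $2\times2$ matrix

| $k$ | $t_k$ | diagonal of $D_k$ |
|---|---|---|
| 1 | 0.822 | (0.368, 0.581) |
| 2 | 0.732 | (0.406, 0.773) |
| 3 | 0.709 | (0.469, 0.935) |
| 4 | 0.707 | (0.498, 0.995) |

## 4. Some discussions

The optimal stepsize property of [4] thus extends from one stepsize to $n$ stepsizes, where the optimum solves a semidefinite program. Theorem 2.1 covers strongly convex functions as well as linear systems. Its momentum form carries out the combination with the Chebyshev iteration suggested in [4], and it does not require $c_1$, $c_2$ or $\kappa_*$.

The results have clear limits. The bound $O(\varepsilon_k)$ in (2.1) decays more slowly than any power of $k$, and its constant depends on the problem and on the random draws. We claim no improvement on the complexity of computing an approximately optimal scaling in advance [12]. We have not tested the method numerically beyond Table 3.1, which concerns only (3.2).

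The iteration (3.2) stores an $n\times n$ matrix, and its exceptional set contains most sparse matrices. Indeed, if $A_{il}\ne0$ and a third row vanishes in columns $i$ and $l$, then $A$ is not regular. For such matrices Theorem 2.1 still applies, but for (3.2) we have proved only the monotonicity of $t_k$. We do not know whether (3.2) finds an optimal matrix for every irreducible $A$.

Finally, the second term in (3.2) has a definite purpose. With a single scalar stepsize and $\Sigma=gg^T$, formula (3.1) gives the minimal residual step $g^TAg/g^TA^2g$. Without the second term, that step falls into a two-cycle of Akaike's type [16]. Dai and Yang avoid the two-cycle by shortening the steepest descent step, while (3.2) avoids it by averaging its two phases.
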